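# A Few Bases and a Few Rounds Suffice for Fidelity Estimation with Any Polynomial Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every constant $\gamma>0$, we estimate the fidelity between an arbitrary known $d$-dimensional target and an unknown multiqubit state to $\pm\varepsilon$ from $O(d^{\gamma}/\varepsilon^2)$ copies, for all $\varepsilon\ge d^{-\Omega_\gamma(1)}$. Each qubit is measured in one of constantly many fixed bases, and each copy is read out in constantly many rounds. Adding two bases to the three Pauli bases already gives $d^{0.229}$, against the published worst-case rates $d^{0.9675}$ and $d^{0.7716}$ for Pauli measurements. Both resources are necessary: the optimal exponent is $\Theta(1/k^2)$ with $k$ bases, and $r^{-\Theta(1)}$ with $r$ rounds.

## 1 Introduction

An experiment that prepares an entangled state is usually judged by its fidelity with the intended target. Projecting onto the target would estimate this number at once, but that projection is as complicated as the preparation under test. One therefore measures the qubits individually and pays in copies.

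For an arbitrary target, direct fidelity estimation uses $O(d)$ copies [FL11, SLP11]. Acharya, Dharmavarapu, Liu and Yu [ADLY26] lowered this to $o(d^{0.9675})$ with random Pauli basis measurements, and the exponent was then reduced to $0.7716$ [Sen26]. This progress must stop, because Pauli measurements cannot go below $\log_2(3/2)\approx0.585$, even adaptively (Theorem 2). So we ask:

> *How much must be added to Pauli measurements to make the exponent as small as we like?*

A constant amount is enough. We use the readout of measurement-based computation [RB01]: a fixed list of bases on the equator of the Bloch sphere, the $Z$ basis, and classical feed-forward. Neither the length of the list nor the number of feed-forward rounds grows with the number of qubits. The guarantee covers every target.

### 1.1 Problem Setup

We are given a description of an $N$-qubit state $\rho$ and $n$ copies of an unknown state $\sigma$. Put $d=2^N$. We must output $\operatorname{Tr}[\rho\sigma]\pm\varepsilon$ with probability at least $1-\delta$. For pure $\rho$, this is the fidelity.

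An *$r$-round measurement* reads out one copy in $r$ steps. Each step chooses a set of unmeasured qubits and a basis for each of them, and measures them simultaneously. These choices may depend on $\rho$, on random coins, and on the earlier steps.

For $k\ge2$, put $\theta=\pi/(2k)$ and
$$\mathcal D_k=\{Z\}\cup\{\cos(\pi l/k)\,X+\sin(\pi l/k)\,Y:\ 0\le l<k\}.$$
A *$(k,r)$-protocol* applies to each copy an $r$-round measurement with observables from $\mathcal D_k$. The Pauli basis protocols of [ADLY26] are $(2,1)$-protocols. Our protocol treats the copies independently, while our lower bounds also allow adaptivity between copies.

### 1.2 Results

**Theorem 1 (Fidelity estimation with few bases and few rounds).** *Let $k\ge2$, $r\ge100$, $0<\varepsilon,\delta\le1/2$ and $N\ge r^{r+6}\lceil\ln(1/\varepsilon)\rceil$. For every target $\rho$, some $(k,r)$-protocol succeeds with*
$$n=O\!\left(\frac{(1+\tan^2\theta)^N\;d^{\,76/r^{1/4}}}{\varepsilon^2}\log\frac1\delta\right)$$
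*copies. The implied constant is absolute.*

The dependence on the list of bases is nearly exact.

**Theorem 2 (Bases are necessary).** *Let $\varepsilon,\delta\le1/8$. For some pure target, every protocol with observables from $\mathcal D_k$, using any number of rounds, needs*
$$n=\Omega\!\left(\frac{(1+\sin^2\theta)^N}{\varepsilon^2}\log\frac1\delta\right).$$
*For any other fixed list of $K$ bases, the same holds with $1+1/(4K^2)$ in place of $1+\sin^2\theta$.*

Thus, as $r\to\infty$, the optimal exponent of $d$ for $\mathcal D_k$ is $(1+O(k^{-2}))\,\pi^2/(4k^2\ln2)$. With a large enough constant $r$, we get the following exponents.

| $k$ | Bases per qubit | Lower bound | Upper bound |
|---|---|---|---|
| 2 (Pauli) | 3 | 0.584 | 0.7716 [Sen26] |
| 3 | 4 | 0.321 | **0.416** |
| 4 | 5 | 0.197 | **0.229** |
| 8 | 9 | 0.0538 | **0.0560** |

The polynomial dependence on $1/r$ is also unavoidable.

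**Theorem 3 (Rounds are necessary).** *There is an absolute constant $c>0$ such that, for all $N$ and $r$, some pair of orthogonal pure states cannot be distinguished with probability $2/3$ from fewer than $cN^{-2}e^{cN/r^2}$ copies by $r$-round measurements in arbitrary single-qubit bases.*

Choosing $k$ and $r$ in terms of the desired exponent gives the following.

**Corollary 1 (Any polynomial exponent).** *For every $\gamma\in(0,1)$ there are $k=O(\gamma^{-1/2})$, $r=O(\gamma^{-4})$ and $c_\gamma>0$ such that $(k,r)$-protocols succeed for every target with $O(d^\gamma\varepsilon^{-2}\log(1/\delta))$ copies whenever $d^{-c_\gamma}\le\varepsilon\le1/2$. Any protocol with exponent $\gamma$ needs $\Omega(\gamma^{-1/2})$ bases and $\Omega(\gamma^{-1/2})$ rounds.*

When $\varepsilon<d^{-c_\gamma}$, the $O(d/\varepsilon^2)$ protocol already costs $\operatorname{poly}(1/\varepsilon)$. So $d^\gamma\operatorname{poly}(1/\varepsilon)$ copies suffice at every precision. Letting $k$ and $r$ grow slowly gives $d^{o(1)}$ copies at fixed $\varepsilon$.

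Comparing the estimate with a threshold gives robust certification.

**Corollary 2 (Robust certification).** *Fix $\gamma>0$ and $C>1$, and let $\varepsilon\ge d^{-\Omega_{\gamma,C}(1)}$. For every pure target, constantly many bases and rounds distinguish fidelity at least $1-\varepsilon/C$ from fidelity at most $1-\varepsilon$ with $O(d^\gamma\varepsilon^{-2}\log(1/\delta))$ copies.*

These gains use a larger measurement class than [ADLY26], with settings that depend on the target. We do not improve the upper bound for Pauli bases alone. The results are asymptotic, the constants are large, and we make no claim about classical running time.

## 2 Related work

**Fidelity estimation.** The bounds of [ADLY26] and [Sen26] control the variance of the Pauli classical shadow [HKP20]. The second is $(1+1/\sqrt2)^N\|O\|_2^2$, which is exact for that estimator in the worst case over observables $O$. Our estimator is slightly biased, and it uses the rank-one structure of a pure target.

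**Certification.** Few single-qubit measurements certify almost all targets [HPS25], even with constant robustness [CLS26]. Cao and Bai [CB26] determine the cost of tolerant certification for Haar-typical targets.

The work closest to ours is by Gupta, He and O'Donnell [GHO26]. They certify every pure target with $O(N/\varepsilon)$ copies, using $N$ rounds and a continuum of bases, and tolerating infidelity $\varepsilon/(2N)$. They also prove an exponential lower bound for one round, and ask whether the tolerance and the number of rounds can be improved. We borrow their idea of choosing an axis along which two states have the same statistics. Corollary 2 gives constant tolerance in constantly many rounds, at cost $d^\gamma$. Theorem 3 shows that polynomially many copies require $\Omega(\sqrt{N/\log N})$ rounds.

**Tools.** Extrapolating a noise parameter by complex analysis comes from population recovery [MS13, PSW17, DOS17], and the formula we use is a classical one from optimal recovery [Osi76]. We also use sequential coupling in the manner of Marton [Mar96], quasiprobability sampling [PWB15], the projected-gradient potential of online learning [Zin03], and a held-out sample argument in the spirit of [BF10].

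## 3 Technical Overview

### 3.1 Warm Up with Flat Targets

Suppose that all amplitudes of a pure target have the same modulus in some product basis. Up to diagonal phases, the target is then the matrix $T_0$, where
$$T_z=\begin{pmatrix}\frac{1+z}2&\frac{1-z}2\\[2pt] \frac{1-z}2&\frac{1+z}2\end{pmatrix}^{\otimes N}.$$
For $z\in[1-\eta,1]$, each factor is nearly diagonal, and $\operatorname{Tr}[T_z\sigma]$ can be estimated with variance $e^{O(\eta N)}$. We want the value at $z=0$. Since $\|T_z\|\le1$ on the whole complex unit disc, we can extrapolate: $T_0$ is $\varepsilon$-close to a combination of the cheap operators, with coefficients of total size $\varepsilon^{-O(1/\eta)}$. This size does not depend on $N$.

### 3.2 Bias and Variance for General Targets

A general target has no such basis. We instead approximate every rank-one operator $|a\rangle\langle b|$ recursively, removing one layer of $N/r$ qubits per round. Expanding the layer in a product basis gives
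$$|a\rangle\langle b|=\sum_{x,y}\sqrt{p(x)q(y)}\;|x\rangle\langle y|\otimes|a_x\rangle\langle b_y|.$$
In place of $T_z$ we use a kernel $K_z$ built from a coupling of $p$ and $q$. It is nearly diagonal for $z$ close to $1$, provided that $p$ and $q$ have similar conditional means.

**Keeping the means close.** For each qubit we keep a guess at its Bloch vector, one for $a$ and one for $b$, and we measure along an equatorial axis on which the two guesses agree. A wrong prediction improves the guess. As a result, the total squared prediction error is only $O(N/r)$, except with exponentially small probability.

**Keeping the bias small.** Errors from later rounds are multiplied by the extrapolation coefficients of earlier rounds. For real $z$, the kernel $K_z$ is a contraction with nonnegative entries, so it causes no further growth. Each round therefore multiplies the required number of digits of precision by a function of $r$ only. For constant $r$, this is negligible compared with $N$.

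**Using a finite list.** The chosen axis need not belong to $\mathcal D_k$. Simulating it with the listed axes multiplies the second moment by $1/\cos^2\theta$ per qubit, which is the first factor in Theorem 1.

## 4 Preliminaries

We write $\|\cdot\|$ for the operator norm, and put $\lambda=1/\cos\theta$, so that $\lambda^2=1+\tan^2\theta\le2$.

### 4.1 Quantum measurement

For a unit vector $e\in\mathbb R^2$ and $x=\pm1$, let
$$E(e)=e_1X+e_2Y,\qquad e'=(-e_2,e_1),\qquad |e,x\rangle=\frac{|0\rangle+x(e_1+ie_2)|1\rangle}{\sqrt2}.$$
A direct computation gives
$$|e,x\rangle\langle e,x|=\tfrac12\big(I+xE(e)\big),\qquad |e,x\rangle\langle e,-x|=\tfrac12\big(Z-ixE(e')\big).\tag{1}$$

The point $e/\lambda$ lies in the regular $2k$-gon whose vertices are the unit vectors at multiples of $\pi/k$. So a random choice from $\mathcal D_k$, possibly with the outcome negated, implements the POVM $\{\frac12(I+sE(e)/\lambda)\}_{s=\pm1}$. We call this a *noisy measurement of $e$*.

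Fix $0<\eta\le1/2$. The routine $\mathsf{Sample}(e)$ makes one such measurement, or a $Z$ measurement, and returns two signs $x,y$ and a weight $\omega$.

- With probability $1-\eta$, make a noisy measurement of $e$, with outcome $s$. With probability $\frac{\lambda+1}{2\lambda}$, return $x=y=s$ and $\omega=\frac{\lambda}{1-\eta}$. Otherwise return $x=y=-s$ and $\omega=-\frac{\lambda}{1-\eta}$.
- With probability $\eta$, draw $x$ uniformly and set $y=-x$. On a fair coin, either measure $Z$ and return $\omega=2s/\eta$, or make a noisy measurement of $e'$ and return $\omega=-2i\lambda xs/\eta$. Here $s$ is the outcome.

**Observation 1.** *For each pair $(x,y)$, the POVM elements that return $(x,y)$, multiplied by their weights, sum to $|e,x\rangle\langle e,y|$.*

*Proof.* For $y=x$, the sum is $\frac{\lambda+1}4(I+xE(e)/\lambda)-\frac{\lambda-1}4(I-xE(e)/\lambda)$. For $y=-x$, it is $\frac12Z-\frac{ix}2E(e')$. Compare with (1). ∎

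### 4.2 Matrices and extrapolation

**Observation 2.** *If $K$ has nonnegative entries and $\|H_{xy}\|\le\epsilon$ for all $x,y$, then $\big\|\sum_{x,y}K(x,y)|x\rangle\langle y|\otimes H_{xy}\big\|\le\epsilon\|K\|$.*

*Proof.* On block vectors $u,v$, the bilinear form is at most $\epsilon\sum_{x,y} K(x,y)\|u_x\|\|v_y\|$ in modulus. ∎

**Lemma 1 (Extrapolation).** *Let $0<\eta\le1/2$ and let $D\ge1$ be an integer. There are $z_1,\dots,z_D\in[1-\eta,1]$ and reals $c_1,\dots,c_D$ with $\sum_l|c_l|\le6^D$ such that*
$$\Big\|F(0)-\sum_lc_lF(z_l)\Big\|\le e^{-\eta D/2}$$
*for every matrix polynomial $F$ with $\|F(z)\|\le1$ on $|z|=1$.*

The proof is deferred to Section 7.

### 4.3 Probability

We use two standard facts.

- **Azuma–Hoeffding.** A sum $M$ of $m$ martingale differences, each bounded by $b$ in modulus, satisfies $\mathbb Ee^{tM}\le e^{t^2b^2m/2}$.
- **Bonami's lemma** [O'D14, Section 9.1]. A real polynomial $f$ of degree at most two in independent fair signs satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$.

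## 5 The Fidelity Protocol

Until Section 5.6, assume that $\rho=|\psi\rangle\langle\psi|$ and that $r$ divides $N$. Set
$$m=N/r,\qquad \eta=r^{-1/4},\qquad \ell=\lceil\ln(1/\varepsilon)\rceil,\qquad \tau=e^{-m/(512r^2)}.$$
The hypothesis of Theorem 1 reads $m\ge\ell r^{r+5}$. Split the qubits into groups $G_1,\dots,G_m$ of $r$ qubits each.

### 5.1 Positions and moves

A *position* of depth $j$ is a tuple $P=(R,a,h,W)$, where:

- $R$ is a set containing $r-j$ qubits from each group;
- $a$ is a unit vector on $R$ (at depth $r$, a complex number of modulus one);
- $h=(h_i)_{i\in R}$ is a list of guesses in the closed unit disc of $\mathbb R^2$;
- $W\ge0$ is the accumulated prediction error.

The initial position $P_0$ has all the qubits, $a=\psi$, $h=0$ and $W=0$.

A *move* consists of unit vectors $e_i\in\mathbb R^2$ for all $i\in R$, and a *layer* $L=(i_1,\dots,i_m)$ with $i_c\in R\cap G_c$. Given a move, write
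$$a=\sum_{x\in\{\pm1\}^m}\sqrt{p(x)}\;|x\rangle\otimes a_x,\qquad |x\rangle=\bigotimes_c|e_{i_c},x_c\rangle,$$
with unit vectors $a_x$ for $x$ in the support of $p$.

Fix such an $x$. For $i\in R\cap G_c$, let $w_i$ be the expectation of $E(e_i)$ on qubit $i$ in the state $a$, conditioned on the outcomes $x_1,\dots,x_{c-1}$ at $i_1,\dots,i_{c-1}$. Let $\mu_i=\langle h_i,e_i\rangle$ be its predicted value. The *successor* is
$$P_x=\Big(R\setminus L,\ \ a_x,\ \ \big(\Pi(h_i+(w_i-\mu_i)e_i)\big)_{i\in R\setminus L},\ \ W+\sum_c(w_{i_c}-\mu_{i_c})^2\Big),$$
where $\Pi$ is the Euclidean projection onto the unit disc.

Define the *risk* of a position by backward induction. At depth $r$ it is $\mathbf 1[W>6m]$. At smaller depths,
$$\operatorname{risk}(P)=\sup_{e}\ \mathbb E_L\,\mathbb E_{x\sim p}\operatorname{risk}(P_x),$$
where the layer $L$ is uniformly random. The next lemma is the key estimate, and is proved in Section 5.5.

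**Lemma 2 (Tracking).** $\operatorname{risk}(P_0)\le\tau$.

Call a position of depth $j$ *safe* if its risk is at most $\tau^{1-j/(r+1)}$. Then $P_0$ is safe, and every safe position of depth $r$ has $W\le6m$.

Let $P,Q$ be safe positions of depth $j-1<r$ on the same set $R$, with vectors $a,b$ and guesses $h^P,h^Q$. We fix one move for this pair. First choose each $e_i$ perpendicular to $h_i^P-h_i^Q$, so that **both positions make the same predictions $\mu_i$**. Then choose the layer minimizing
$$\mathbb E_{x\sim p}\operatorname{risk}(P_x)+\mathbb E_{y\sim q}\operatorname{risk}(Q_y),$$
where $q$ is the outcome distribution of $b$. The minimum is at most the average over layers, which is at most $2\tau^{1-(j-1)/(r+1)}$. Markov's inequality gives
$$\Pr_{x\sim p}[P_x\text{ unsafe}]+\Pr_{y\sim q}[Q_y\text{ unsafe}]\le2\tau^{1/(r+1)}.\tag{2}$$

### 5.2 The coupling kernel

Let $\alpha_c=\mathbb E_p[x_c\mid x_1,\dots,x_{c-1}]$ and $\beta_c=\mathbb E_q[y_c\mid y_1,\dots,y_{c-1}]$. These are the values $w_{i_c}$ for $P$ and for $Q$.

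Let $U_c$ be the interval $[0,\frac{1+\alpha_c}2)$ if $x_c=1$, and its complement in $[0,1]$ if $x_c=-1$. Define $V_c$ from $\beta_c$ and $y_c$ in the same way. For $x,y$ in the supports of $p,q$, put
$$K_z(x,y)=\prod_{c=1}^m\kappa_c,\qquad \kappa_c=z\,\frac{|U_c\cap V_c|}{\sqrt{|U_c||V_c|}}+(1-z)\sqrt{|U_c||V_c|}.$$

**Lemma 3 (Coupling kernel).**

1. $K_0(x,y)=\sqrt{p(x)q(y)}$.
2. $\|K_z\|\le1$ *for all complex* $|z|\le1$.
3. *If $z\in[1-\eta,1]$, then $0\le\kappa_c\le1$. If moreover $x_c\ne y_c$, then $\kappa_c^2\le2|\alpha_c-\beta_c|+2\eta^2$.*

*Proof.* The box $\prod_cU_c$ has volume $p(x)$, and similarly for $q$. This gives (1).

Two different strings give disjoint boxes, as one sees at the first coordinate where they differ. So the normalized indicators $f_x$ of the boxes are orthonormal in $L^2([0,1]^m)$, and so are the analogous functions $g_y$ for $q$. Let $\mathsf P$ be the projection onto constants in $L^2([0,1])$. Then
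$$K_z(x,y)=\big\langle f_x,\ (\mathsf P+z(1-\mathsf P))^{\otimes m}g_y\big\rangle .$$
The operator in the middle is a contraction for $|z|\le1$, which gives (2).

For (3), $\kappa_c$ is a convex combination of two numbers in $[0,1]$. If $x_c\ne y_c$, then one interval is an initial segment and the other is a final segment, so $|U_c\cap V_c|\le|\alpha_c-\beta_c|/2$. If they meet, the longer has length at least $1/2$ and the shorter has length at least $|U_c\cap V_c|$. Hence
$$\frac{|U_c\cap V_c|^2}{|U_c||V_c|}\le2|U_c\cap V_c|\le|\alpha_c-\beta_c|,$$
and $\kappa_c\le\sqrt{|\alpha_c-\beta_c|}+\eta$. ∎

### 5.3 Variance analysis

For round $j$, take the nodes $z_{j,l}$ and coefficients $c_{j,l}$ of Lemma 1 with $D=\ell r^j$. Put $C_j=\sum_l|c_{j,l}|$. Then
$$\Lambda_j:=C_1\cdots C_j\le6^{2\ell r^j}\le e^{4\ell r^j},\qquad \Lambda_0:=1.\tag{3}$$

> **Protocol P: Fidelity estimation in $r$ rounds (one copy)**
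>
> **Input.** The target $\psi$ and a copy of $\sigma$. Set $P=Q=P_0$ and $S=1$.
>
> **Rounds.** For $j=1,\dots,r$:
>
> 1. Take the move fixed for $(P,Q)$.
> 2. Draw $l$ with probability $|c_{j,l}|/C_j$, and set $z=z_{j,l}$.
> 3. Run $\mathsf{Sample}(e_{i_c})$ on all qubits $i_c$ of the layer at once, obtaining $(x_c,y_c,\omega_c)$.
> 4. If $p(x)q(y)=0$, or if $P_x$ or $Q_y$ is unsafe, return $S=0$.
> 5. Multiply $S$ by $\operatorname{sign}(c_{j,l})\,C_j\,K_z(x,y)\prod_c\omega_c$, and replace $(P,Q)$ by $(P_x,Q_y)$.
>
> **Output.** Multiply $S$ by $a\bar b$, where $a,b$ are the final scalars of $P,Q$, and return $S$.

This is an $r$-round measurement with observables from $\mathcal D_k$.

**Lemma 4 (Second moment).** *For every $\sigma$, we have $\mathbb E|S|^2\le\lambda^{2N}e^{51\eta N}$.*

*Proof.* Reveal the qubits one at a time, by round and then by group. Index them by $t=1,\dots,N$, and set the factors $\kappa_t$ to zero once the run is discarded. The numbers $\alpha_t,\beta_t$ are determined by the past. The coin that decides whether $x_t=y_t$ is independent of the past. By Lemma 3(3),
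$$\mathbb E\big[|\kappa_t\omega_t|^2\mid\text{past}\big]\le\frac{\lambda^2}{1-\eta}+\frac{4\lambda^2}{\eta}\big(2|\alpha_t-\beta_t|+2\eta^2\big)\le\lambda^2\exp\Big(10\eta+\frac8\eta|\alpha_t-\beta_t|\Big).$$
Iterating this bound gives
$$\mathbb E\Big[|S|^2\exp\Big(-\frac8\eta\sum_t|\alpha_t-\beta_t|\Big)\Big]\le\Lambda_r^2\lambda^{2N}e^{10\eta N}.$$

If $S\neq0$, then both final positions have $W\le6m$. They made the same predictions $\mu_t$, so Cauchy–Schwarz gives
$$\sum_t|\alpha_t-\beta_t|\le\sum_t|\alpha_t-\mu_t|+\sum_t|\beta_t-\mu_t|\le2\sqrt{6mN}\le5\eta^2N.$$
Hence $\mathbb E|S|^2\le\Lambda_r^2\lambda^{2N}e^{50\eta N}$. Finally, $\Lambda_r^2\le e^{8\ell r^r}\le e^{\eta N}$ by (3). ∎

### 5.4 Bounding the bias

**Lemma 5 (Bias).** *For every $\sigma$, we have $|\mathbb ES-\langle\psi|\sigma|\psi\rangle|\le\varepsilon/2$.*

*Proof.* For each pair of safe positions on the same set $R$, we define an operator $O(P,Q)$ on $R$. At depth $r$, let $O(P,Q)=a\bar b$. At depth $j-1$, let $\bar K=\sum_lc_{j,l}K_{z_{j,l}}$ and
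$$O(P,Q)=\sum_{x,y}\bar K(x,y)\,|x\rangle\langle y|\otimes O(P_x,Q_y),\tag{4}$$
where the sum runs over the $x$ and $y$ with safe successors. By Observation 1 and induction, $\mathbb ES=\operatorname{Tr}[O(P_0,P_0)\sigma]$.

Let $\epsilon_j$ be the supremum of $\|O(P,Q)-|a\rangle\langle b|\|$ over safe pairs of depth $j$. Then $\epsilon_r=0$. We bound $\epsilon_{j-1}$ by making three changes to (4).

*Step 1: replace $O(P_x,Q_y)$ by $|a_x\rangle\langle b_y|$.* Each $K_{z_{j,l}}$ is a contraction with nonnegative entries. By Observation 2, this changes the operator by at most $C_j\epsilon_j$.

*Step 2: replace $\bar K$ by $K_0$.* The operator is now $J_a\bar KJ_b^\dagger$. Here $J_a$ sends $|x\rangle$ to $|x\rangle\otimes a_x$ if $P_x$ is safe and to $0$ otherwise, and $J_b$ is defined likewise. Both are contractions. By Lemmas 1 and 3(2), the change is at most $e^{-\eta\ell r^j/2}$.

*Step 3: restore the unsafe outcomes.* By Lemma 3(1), the operator is now $|\tilde a\rangle\langle\tilde b|$, where $\tilde a,\tilde b$ are $a,b$ with their unsafe components deleted. By (2), its distance from $|a\rangle\langle b|$ is at most
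$$\|a-\tilde a\|+\|b-\tilde b\|\le\zeta:=2\tau^{1/(2r+2)}.$$

So $\epsilon_{j-1}\le C_j\epsilon_j+e^{-\eta\ell r^j/2}+\zeta$, and therefore
$$\epsilon_0\le\sum_{j=1}^r\Lambda_{j-1}\big(e^{-\eta\ell r^j/2}+\zeta\big).$$

Since $r\ge100$, we have $\eta r/2\ge15$. By (3), the first terms sum to at most $\sum_je^{-11\ell r^{j-1}}\le2e^{-11\ell}\le\varepsilon/4$.

Since $m\ge\ell r^{r+5}$, we have $\zeta=2e^{-m/(1024r^2(r+1))}\le2e^{-9\ell r^r}$. So the second terms sum to at most $2re^{-5\ell r^r}\le\varepsilon/4$. ∎

### 5.5 Tracking the conditional means

*Proof of Lemma 2.* Fix any rule that chooses the axes from the record of the earlier rounds. Draw the layers by ordering each group uniformly and independently, and draw the outcomes by measuring $\psi$. It suffices to show that the final $W$ exceeds $6m$ with probability at most $\tau$.

**The potential.** Let $i_c^*$ be the last qubit of group $c$. Let $s_c$ be the vector $(\langle X\rangle,\langle Y\rangle)$ of this qubit in the state left after $r-1$ rounds. Define
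$$g(\mu,w,u)=(\mu-u)^2-(w-u)^2.$$
This function is affine in $u$, is bounded by $4$ in modulus on $[-1,1]^3$, and satisfies $g(\mu,w,w)=(w-\mu)^2$.

Consider the update $h\mapsto h+(w-\mu)e$ of the guess for $i^*_c$. It changes only the component along $e$, from $\mu$ to $w$. So it lowers $|h-s_c|^2$ by exactly $g(\mu,w,\langle e,s_c\rangle)$, and the projection $\Pi$ cannot raise this distance. The initial value is $|s_c|^2\le1$. Hence these $g$-values sum to at most $1$ over rounds $1,\dots,r-1$.

For $j<r$, using the quantities of round $j$, put
$$\Gamma_j=\sum_{c=1}^m\Big[g(\mu_{i_c},w_{i_c},w_{i_c})-g\big(\mu_{i_c^*},w_{i^*_c},\langle e_{i_c^*},s_c\rangle\big)\Big].$$
The last round adds at most $4m$ to $W$. Therefore
$$\sum_{j<r}\Gamma_j\ge W-5m.\tag{5}$$

**An auxiliary experiment.** Fix $j<r$. After round $r-1$, measure each $i_c^*$ along the axis it was assigned in round $j$. Let $\tilde\Gamma_j$ be $\Gamma_j$ with these outcomes in place of the numbers $\langle e_{i_c^*},s_c\rangle$. Since $g$ is affine in $u$, the conditional expectation of $\tilde\Gamma_j$ given the first $r-1$ rounds is $\Gamma_j$.

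Now condition on the rounds before $j$. This fixes $R$, $a$, and the round-$j$ values of all $e_i$ and $\mu_i$. The pairs $(i_c,i_c^*)$ are independent, and each is a uniform ordered pair of distinct elements of $R\cap G_c$.

Rounds $j+1,\dots,r-1$ act only on qubits outside these pairs, so they do not affect the joint law of the outcomes on the pairs. We may therefore generate those outcomes as follows. Measure every $i\in R$ in the state $a$ along $e_i$, obtaining a string $\xi\in\{\pm1\}^R$, and draw the pairs independently of $\xi$. In this description, $w_i=\mathbb E[\xi_i\mid\xi_{i_1},\dots,\xi_{i_{c-1}}]$ for $i\in R\cap G_c$.

Writing $g_i=g(\mu_i,w_i,\xi_i)$, we have $\tilde\Gamma_j=M+M'$, where
$$M=\sum_c\big[g(\mu_{i_c},w_{i_c},w_{i_c})-g_{i_c}\big],\qquad M'=\sum_c\big[g_{i_c}-g_{i_c^*}\big].$$

- Given the pairs, reveal $\xi_{i_1},\xi_{i_2},\dots$ in order. Then $M$ is a sum of martingale differences, because $g$ is affine in $u$.
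- Given $\xi$, reveal the pairs in order. The earlier pairs determine $g_i$ for every $i\in R\cap G_c$, and $i_c,i_c^*$ are exchangeable. So $M'$ is also a sum of martingale differences.

All differences are bounded by $8$. Jensen's inequality, Cauchy–Schwarz and Azuma–Hoeffding give
$$\mathbb Ee^{t\Gamma_j}\le\mathbb Ee^{t\tilde\Gamma_j}\le\big(\mathbb Ee^{2tM}\,\mathbb Ee^{2tM'}\big)^{1/2}\le e^{128t^2m}.$$

**The tail bound.** Hölder's inequality over $j$ gives $\mathbb E\exp(t\sum_{j<r}\Gamma_j)\le e^{128r^2t^2m}$. Taking $t=1/(256r^2)$ yields $\Pr[\sum_{j<r}\Gamma_j>m]\le e^{-m/(512r^2)}$. The lemma follows from (5). ∎

### 5.6 Putting it all together

*Proof of Theorem 1.* If $\rho$ is mixed, draw for each copy an eigenvector $\psi$ of $\rho$ with probability equal to its eigenvalue. The bounds of Lemmas 4 and 5 are preserved by this averaging.

If $r$ does not divide $N$, append fewer than $r$ qubits in the state $|0\rangle$ to both states, and simulate their measurements classically. This multiplies the bound of Lemma 4 by at most $2^re^{51r}\le e^{\eta N}$.

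Thus $\operatorname{Re}S$ has mean within $\varepsilon/2$ of $\operatorname{Tr}[\rho\sigma]$, and variance at most
$$\lambda^{2N}e^{52\eta N}\le(1+\tan^2\theta)^Nd^{76\eta}.$$
Median-of-means estimates this mean to $\pm\varepsilon/2$ with the stated number of copies. ∎

## 6 Lower Bounds

We may assume that every qubit is eventually measured. Once the coins and the outcomes of earlier copies are fixed, the measurement of one copy is an orthonormal basis of $d$ product vectors $\phi$. We write $A(\phi)=\langle\phi|A|\phi\rangle$.

### 6.1 The number of bases

*Proof of Theorem 2.* Suppose that a unit vector $v\in\mathbb R^3$ satisfies $|\langle v,e\rangle|\ge\nu$ for every allowed Bloch axis $e$. Let $|u\rangle$ and $|\bar u\rangle$ be the $N$-fold tensor powers of the qubit states with Bloch vectors $v$ and $-v$. Take the target $(|u\rangle+|\bar u\rangle)/\sqrt2$ and the two states
$$\sigma_\pm=\frac I{2d}+\frac{|u\rangle\langle u|+|\bar u\rangle\langle\bar u|}4\pm2\varepsilon\big(|u\rangle\langle\bar u|+|\bar u\rangle\langle u|\big).$$
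Their fidelities with the target differ by $4\varepsilon$, so a successful protocol distinguishes them.

An outcome $\phi$ with axes $e_1,\dots,e_N$ has $\sigma_\pm(\phi)\ge1/(2d)$ and
$$|\sigma_+(\phi)-\sigma_-(\phi)|\le8\varepsilon\prod_i\tfrac12\sqrt{1-\langle v,e_i\rangle^2}\le\frac{8\varepsilon}d(1-\nu^2)^{N/2}.$$
So each copy contributes $\chi^2$-divergence, and hence relative entropy, at most $128\varepsilon^2(1-\nu^2)^N$. By the chain rule and the Bretagnolle–Huber inequality, error $\delta$ requires
$$128\,n\,\varepsilon^2(1-\nu^2)^N\ge\ln\frac1{4\delta}.$$

For $\mathcal D_k$, take $v$ proportional to $(-\sin\theta,\cos\theta,\sin\theta)$. Its inner product with the $l$-th equatorial axis is $\sin((2l-1)\theta)/\sqrt{1+\sin^2\theta}$. So we may take $\nu^2=\sin^2\theta/(1+\sin^2\theta)$, and then $1/(1-\nu^2)=1+\sin^2\theta$.

For an arbitrary list of $K$ axes, draw $v$ uniformly from the sphere. Each $\langle v,e\rangle$ is uniform on $[-1,1]$, so a union bound gives a vector $v$ with $\nu=1/(2K)$. ∎

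### 6.2 The number of rounds

As in [GHO26], we hide the coherence between two components of a superposition. We first construct a state on $t=6r$ qubits that no $r$-round measurement can make look uniform:
$$A_0=\frac1{3t\,2^t}\sum_{H\in\{X,Y,Z\}}\Big(\sum_{i=1}^tH_i\Big)^2 .$$
It is positive semidefinite and has trace one. A product vector $\phi$ with Bloch vectors $v_1,\dots,v_t$ has
$$f(\phi):=2^tA_0(\phi)=\frac23+\frac{|\sum_iv_i|^2}{3t}.$$

**Lemma 6.** *There is an absolute constant $c_1>0$ such that every $r$-round measurement on $t$ qubits satisfies $\mathbb E\sqrt{f(\phi)}\le1-c_1/r$ when its outcomes are independent fair signs.*

*Proof.* Suppose that round $j$ measures $m_j$ qubits. Let $M_j$ be the sum of the vectors $x_ie_i$ over the qubits measured in the first $j$ rounds, where $e_i$ is the axis and $x_i$ is the outcome. Then
$$f_j=1+\frac{|M_j|^2-(m_1+\dots+m_j)}{3t}$$
is a positive martingale with $f_0=1$ and $f_r=f(\phi)$.

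Given the past, $\Delta=f_j-f_{j-1}$ is a polynomial of degree at most two in fair signs. Its quadratic part is $\frac2{3t}\sum_{i<l}x_ix_l\langle e_i,e_l\rangle$, summed over the qubits of round $j$. The $3\times3$ matrix $\sum_ie_ie_i^{\mathsf T}$ has trace $m_j$, so $\sum_{i,l}\langle e_i,e_l\rangle^2\ge m_j^2/3$. Hence
$$\mathbb E[\Delta^2\mid\text{past}]\ge b_j:=\frac2{9t^2}\max\Big(\frac{m_j^2}3-m_j,\ 0\Big).$$
We have $b_j\le1$. Since $\sum_jm_j=t=6r$, we also have $\sum_jb_j\ge2/(9t)$ on every run.

By Bonami's lemma and Paley–Zygmund, $\Delta^2\ge b_j/2$ with conditional probability at least $1/324$. If also $f_{j-1}\le2$, this event implies $(\sqrt{f_j}-\sqrt{f_{j-1}})^2\ge b_j/32$. Therefore
$$\sqrt{f_{j-1}}-\mathbb E\big[\sqrt{f_j}\mid\text{past}\big]=\frac{\mathbb E[(\sqrt{f_j}-\sqrt{f_{j-1}})^2\mid\text{past}]}{2\sqrt{f_{j-1}}}\ge c_0\,b_j\,\mathbf 1[f_{j-1}\le2]$$
for an absolute constant $c_0>0$.

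By Doob's inequality, $\max_jf_j\le2$ with probability at least $1/2$. Summing over $j$ and taking expectations gives $1-\mathbb E\sqrt{f_r}\ge c_0/(9t)$. ∎

The next lemma replaces a mixed state by a pure one.

**Lemma 7.** *Let $A$ be a state on at most $N$ qubits with $A(\phi)\ge4^{-N}$ for all unit product vectors $\phi$. Then some unit vector $a$ satisfies $|\langle\phi|a\rangle|\le CN\sqrt{A(\phi)}$ for all of them, where $C$ is absolute.*

*Proof.* Let $g$ be a centered complex Gaussian vector with covariance $A$. Since $\mathbb E\|g\|^2=1$ and $\mathbb E\|g\|^4\le2$, we have $\|g\|^2\ge1/2$ with probability at least $1/8$.

The unit product vectors have a $2^{-N}$-net of size $e^{O(N^2)}$. At each net point $\phi_0$, the ratio $|\langle\phi_0|g\rangle|^2/A(\phi_0)$ is a standard exponential variable. By a union bound, some $a=g/\|g\|$ satisfies $|\langle\phi_0|a\rangle|\le C'N\sqrt{A(\phi_0)}$ on the whole net.

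Moving from $\phi_0$ to a vector $\phi$ within distance $2^{-N}$ changes both $|\langle\phi_0|a\rangle|$ and $\sqrt{A(\phi_0)}$ by at most $2^{-N}\le\sqrt{A(\phi)}$. So $C=2C'+1$ works. ∎

*Proof of Theorem 3.* The claim is trivial if $N\le t$. Otherwise, let $G=\lfloor(N-1)/t\rfloor\ge N/(12r)$. On $N-1$ qubits, let $A$ be $A_0^{\otimes G}$ tensored with a maximally mixed state, and let $B$ be maximally mixed. Lemma 7 gives vectors $a$ and $b$ for $A$ and $B$. The states
$$\psi_\pm=\frac{|0\rangle\otimes a\pm|1\rangle\otimes b}{\sqrt2}$$
are orthogonal.

Fix an $r$-round measurement, and write its outcome vectors as $\phi=\chi\otimes\phi'$, where $\chi$ is on the first qubit. Since $|\langle\chi|0\rangle\langle1|\chi\rangle|\le1/2$, the two outcome distributions have total variation distance at most
$$\frac12\sum_\phi|\langle\phi'|a\rangle|\,|\langle\phi'|b\rangle|\le C^2N^2\;\mathbb E\prod_{s=1}^G\sqrt{f^{(s)}} .$$
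Here $f^{(s)}$ is the function $f$ on block $s$, and the expectation is over independent fair outcomes.

For block $s$ after round $j$, let $\Phi_j^{(s)}$ be the supremum of $\mathbb E\sqrt{f^{(s)}}$ over all ways to finish measuring that block in the remaining rounds. Given the past, the blocks receive independent outcomes in round $j$, and each satisfies $\mathbb E[\Phi_j^{(s)}\mid\text{past}]\le\Phi_{j-1}^{(s)}$. So $\prod_s\Phi_j^{(s)}$ is a supermartingale. By Lemma 6, the expectation above is at most $(1-c_1/r)^G$.

Coupling the two experiments copy by copy, $n$ copies give total variation distance at most $nC^2N^2e^{-c_1N/(12r^2)}$. Success with probability $2/3$ requires this to be at least $1/3$. ∎

## 7 Proof of the Extrapolation Lemma

*Proof of Lemma 1.* Put $z_l=1-\eta l/D$ for $1\le l\le D$, and
$$B(z)=\prod_{l=1}^D\frac{z-z_l}{1-z_lz},\qquad c_l=-\frac{B(0)}{z_lB'(z_l)}.$$
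The residue theorem gives
$$F(0)-\sum_lc_lF(z_l)=\frac{B(0)}{2\pi i}\oint_{|z|=1}\frac{F(z)}{zB(z)}\,dz.$$
Since $|B|=1$ on the unit circle, the right side has norm at most $|B(0)|=\prod_lz_l\le e^{-\eta D/2}$.

For the coefficients, we use $|B(0)/z_l|\le1$ and $1-z_lz_s\le\eta(l+s)/D$:
$$|c_l|\le\prod_{s\ne l}\frac{1-z_lz_s}{|z_l-z_s|}\le\prod_{s\ne l}\frac{l+s}{|l-s|}=\frac12\binom Dl\binom{D+l}l\le\binom Dl2^{D+l}.$$
Summing over $l$ gives $\sum_l|c_l|\le6^D$. ∎
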